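# A SHORT PROOF OF THE VARIABLE METRIC THEOREM FOR NESTED PROJECTION METHODS WITHOUT BREAKDOWN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1. Motivation.** This paper concerns the norms that are minimized by projection methods for a nonsingular $N\times N$ linear system,

$$A\underline{x}=\underline{b}.$$

Suppose that the right and left subspaces of such a method are nested, that they have dimensions $1,2,\ldots,N$, and that no step breaks down. Barth and Manteuffel [BaMa94, Theorem 2.4] showed that the method then minimizes the error in an inner product norm, and that this metric is determined up to a positive diagonal matrix. Our purpose is to give a simpler proof of their theorem.

The idea is to pick a nonzero vector on each of the $N$ lines along which the method is allowed to step. In this basis, a matrix carries the right subspaces onto the left ones only if its form is triangular, and a Hermitian triangular matrix is diagonal. Existence and uniqueness come out together. The proof uses only dimension counting, and needs no matrix factorization, projection operator, or preliminary lemma.

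Section 2 contains the definitions and the proof, recovers the explicit formulas of [BaMa94], and compares the argument with earlier ones. In Section 3 we read off the known metrics of the biconjugate gradient (BCG) and quasi-minimal residual (QMR) methods, assuming that the Lanczos process runs for $N$ steps. We also show that the same proof covers subspaces that grow in blocks. A short summary ends the paper.

**1.2. Notation.** Our conventions are listed below.

| Symbol | Meaning |
|---|---|
| $\mathcal{C}^N$ | Complex column vectors of length $N$. |
| $\mathcal{V},\mathcal{Y},\ldots$ | Subspaces of $\mathcal{C}^N$. |
| $\underline{x},\underline{p},\ldots$ | Vectors. |
| $M^*,\ M^{-*}$ | Conjugate transpose of the matrix $M$, and its inverse. |
| $\perp,\ \mathcal{Y}^\perp,\ \Vert\cdot\Vert$ | Euclidean orthogonality, orthogonal complement, and norm. |
| HPD | Hermitian positive definite. |
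| $\Vert\underline{x}\Vert_B$ | The norm $(\underline{x}^*B\underline{x})^{1/2}$, for HPD $B$. |
| $\mathrm{sp}\{\cdots\}$ | Span of the listed vectors, or of the columns of the listed matrices. |
| $\mathcal{K}_i(\underline{v},A)$ | The Krylov subspace $\mathrm{sp}\{\underline{v},A\underline{v},\ldots,A^{i-1}\underline{v}\}$. |

## 2. The metrics of a projection method.

**2.1. Projection methods.** Fix right subspaces $\mathcal{V}_i$ and left subspaces $\mathcal{Y}_i$ of $\mathcal{C}^N$ with

$$\mathcal{V}_0\subset\mathcal{V}_1\subset\cdots\subset\mathcal{V}_N,\qquad \mathcal{Y}_0\subset\mathcal{Y}_1\subset\cdots\subset\mathcal{Y}_N,\qquad \dim\mathcal{V}_i=\dim\mathcal{Y}_i=i. \tag{2.1}$$

A basis is *ascending* for $\{\mathcal{V}_i\}$ if its first $i$ vectors span $\mathcal{V}_i$ for every $i$. Starting from $\underline{x}_0$, the projection method determines iterates $\underline{x}_i$, with errors $\underline{e}_i=\underline{x}-\underline{x}_i$, by

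$$\underline{x}_i-\underline{x}_{i-1}\in\mathcal{V}_i,\qquad \underline{e}_i\perp\mathcal{Y}_i. \tag{2.2}$$

Let the columns of $V_i$ and $Y_i$ be bases of $\mathcal{V}_i$ and $\mathcal{Y}_i$. The method has *no breakdown* if $Y_i^*V_i$ is nonsingular for $1\le i\le N$. Since $Y_i^*V_i\underline{\gamma}=\underline{0}$ says that $V_i\underline{\gamma}\perp\mathcal{Y}_i$, this is the condition

$$\mathcal{V}_i\cap\mathcal{Y}_i^\perp=\{\underline{0}\},\qquad\forall i. \tag{2.3}$$

Conditions (2.1) and (2.3) are exactly the hypotheses of [BaMa94, Theorem 2.4]. We also use that paper's notion of a metric.

**Definition 2.1:** A *metric* for the method is an HPD matrix $B$ such that

$$B\mathcal{V}_i=\mathcal{Y}_i,\qquad\forall i. \tag{2.4}$$

If $B$ is a metric, then $\underline{e}_i\perp B\mathcal{V}_i$, and so

$$\|\underline{e}_i-\underline{v}\|_B^2=\|\underline{e}_i\|_B^2+\|\underline{v}\|_B^2,\qquad\forall\underline{v}\in\mathcal{V}_i.$$

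Thus $\underline{x}_i$ is the unique minimizer of the $B$-norm of the error over $\underline{x}_i+\mathcal{V}_i=\underline{x}_0+\mathcal{V}_i$. When the subspaces depend on $\underline{x}_0$, the matrix $B$ may do so as well, and the metric is then called variable.

**2.2. Existence and uniqueness.** By (2.2), the step $\underline{x}_{i+1}-\underline{x}_i=\underline{e}_i-\underline{e}_{i+1}$ lies in $\mathcal{V}_{i+1}$ and is orthogonal to $\mathcal{Y}_i$. A step can vanish, so we work with arbitrary nonzero vectors having these two properties:

$$\underline{0}\ne\underline{p}_i\in\mathcal{V}_{i+1},\qquad \underline{p}_i\perp\mathcal{Y}_i,\qquad i=0,\ldots,N-1. \tag{2.5}$$

THEOREM 2.2. *Assume (2.1) and (2.3). Then vectors satisfying (2.5) exist. For any choice of them, $P=[\underline{p}_0,\ldots,\underline{p}_{N-1}]$ is nonsingular, and the metrics of the method are precisely the matrices*

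$$B=P^{-*}\Omega P^{-1},\qquad \Omega\ \text{positive diagonal}. \tag{2.6}$$

*Proof:* The condition $\underline{p}_i\perp\mathcal{Y}_i$ imposes $i$ homogeneous linear equations on the $(i+1)$-dimensional space $\mathcal{V}_{i+1}$, so it has a nonzero solution. By (2.3), $\underline{p}_i\notin\mathcal{V}_i$. Hence the $\underline{p}_i$ form an ascending basis, and

$$\mathcal{V}_i=\mathrm{sp}\{\underline{p}_j: j<i\},\qquad \mathcal{Y}_i=\mathrm{sp}\{\underline{p}_k: k\ge i\}^\perp. \tag{2.7}$$

The second equality holds because $\underline{p}_k\perp\mathcal{Y}_k\supseteq\mathcal{Y}_i$ for $k\ge i$, and both sides have dimension $i$.

Let $B$ be HPD. Since $\dim B\mathcal{V}_i=\dim\mathcal{Y}_i$, (2.7) gives

$$B\mathcal{V}_i=\mathcal{Y}_i\iff B\mathcal{V}_i\subseteq\mathcal{Y}_i\iff \underline{p}_k^*B\underline{p}_j=0\ \text{ whenever } j<i\le k.$$

So $B$ is a metric if and only if $P^*BP$ is upper triangular. As $B$ ranges over the HPD matrices, so does $P^*BP$, and the upper triangular HPD matrices are the positive diagonal ones. $\square$

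This completes the proof of [BaMa94, Theorem 2.4]. The two formulas given there for the metric correspond to two ways of satisfying (2.5). The first is equation (2.13) of that paper.

COROLLARY 2.3. *Assume (2.1) and (2.3), and let the columns of $V$ and $Y$ be ascending bases for $\{\mathcal{V}_i\}$ and $\{\mathcal{Y}_i\}$. Then $V^*Y=LU$ for some lower triangular $L$ and upper triangular $U$. For any such factorization, the metrics are precisely the matrices $V^{-*}L\Omega L^*V^{-1}$ with $\Omega$ positive diagonal.*

*Proof:* A nonsingular $P$ satisfies (2.5) exactly when $V^{-1}P$ and $P^*Y$ are both upper triangular. The matrix $P$ of Theorem 2.2 therefore gives the factorization $V^*Y=(V^{-1}P)^{-*}(P^*Y)$.

In any factorization $V^*Y=LU$, the factor $L$ is nonsingular. The matrix $P=VL^{-*}$ has $V^{-1}P=L^{-*}$ and $P^*Y=U$, so it satisfies (2.5), and (2.6) applies. $\square$

The second formula is [BaMa94, Corollary 2.5].

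COROLLARY 2.4. *Assume (2.1), and suppose that the method has a metric $B_0$. Then it has no breakdown. Moreover, if the columns of $P$ form a $B_0$-orthogonal ascending basis for $\{\mathcal{V}_i\}$, then (2.6) gives all of its metrics.*

*Proof:* If $\underline{v}\in\mathcal{V}_i$ is orthogonal to $\mathcal{Y}_i=B_0\mathcal{V}_i$, then $\underline{v}^*B_0\underline{v}=0$, so $\underline{v}=\underline{0}$. This is (2.3). The column $\underline{p}_i$ is a nonzero vector of $\mathcal{V}_{i+1}$ orthogonal to $B_0\mathcal{V}_i=\mathcal{Y}_i$. This is (2.5). $\square$

**2.3. Relation to earlier proofs.** The proof in [BaMa94] first describes all changes of ascending basis (Lemma 2.2 there), and then all maps between the two sequences of subspaces (Lemma 2.3). It next invokes the existence of an $LU$ factorization without pivoting, and uses the factors to select HPD maps. The check that no other HPD map occurs is left implicit. The basis $P$ and its connection with the steps both appear in that paper, as consequences of the theorem. Defining $P$ at the outset by (2.5) removes both lemmas and the factorization, and makes uniqueness explicit.

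A second route to existence uses the oblique projections $G_i$ onto $\mathcal{V}_i$ along $\mathcal{Y}_i^\perp$. One proves that $G_iG_j=G_{\min(i,j)}$, forms the differences $\Delta_i=G_i-G_{i-1}$, and checks that $\sum_i\Delta_i^*\Delta_i$ is HPD and makes every $G_i$ self-adjoint. Gantumur [Ga26, Lemmas 3.1 and 4.3] gives these steps in Hilbert space, under additional boundedness and convergence hypotheses. Renormings of this kind go back to Lorch and Mackey (see [We54]).

This route produces one metric. To find them all, one can add the description of the inner products in which a given matrix is normal ([LiSa05, Theorem 3.1]; see also [NaRo26, Theorem 2.9]). The proof of Theorem 2.2 needs neither the projection identities nor this further result.

The ingredients of our proof are classical. Formula (2.7) is the standard splitting of two opposite flags into lines. These lines are the ranges of the $\Delta_i$, called detail spaces in [Ga26], and vectors of the type (2.5) underlie conjugate direction methods [St73]. The device of declaring a basis orthonormal, so that a given sequence of approximations becomes optimal, is developed in [EiEr01]. What we add is the observation that (2.7) alone yields both halves of the theorem.

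## 3. Examples and an extension.

The formulas in Sections 3.1 and 3.2 are due to [BaMa94], and each now follows by naming the matrix $P$. In these two sections, $q\ge0$ is an integer, $\underline{r}_0=\underline{b}-A\underline{x}_0$, and $\mathcal{V}_i=\mathcal{K}_i(\underline{r}_0,A)$. We assume that Lanczos biorthogonalization runs for $N$ steps without breakdown. It then supplies matrices $V$ and $W$, whose columns are ascending bases for $\{\mathcal{V}_i\}$ and $\{\mathcal{K}_i(\underline{w}_0,A^*)\}$, such that

$$W^*A^qV=D \tag{3.1}$$

is diagonal and nonsingular.

**3.1. The biconjugate gradient (BCG) method.** For $q\ge1$, the method BCG($q$) has left subspaces $\mathcal{Y}_i=(A^*)^q\mathcal{K}_i(\underline{w}_0,A^*)$. The usual method is the case $q=1$. The columns of $Y=(A^*)^qW$ are an ascending basis for $\{\mathcal{Y}_i\}$, and $Y^*V=D$ by (3.1). Hence there is no breakdown, and $P=V$ satisfies (2.5). The metrics are

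$$B=V^{-*}\Omega V^{-1},\qquad\Omega\ \text{positive diagonal}.$$

**3.2. The quasi-minimal residual (QMR) method.** The method QMR($q$) minimizes the Euclidean norm of the coordinates of the residual in the Lanczos basis. The usual method [FrNa91] is the case $q=0$. In other words, over $\underline{x}_0+\mathcal{V}_i$ it minimizes

$$\|V^{-1}A\underline{e}_i\|=\|\underline{e}_i\|_{B_0},\qquad B_0=A^*V^{-*}V^{-1}A.$$

It is therefore the projection method with $\mathcal{Y}_i=B_0\mathcal{V}_i$. Write $V^{-1}AV=QR$, with $Q$ unitary and $R$ upper triangular. The columns of $P=VR^{-1}$ form an ascending basis, and $P^*B_0P=Q^*Q=I$. By Corollary 2.4, the metrics are

$$B=V^{-*}R^*\Omega RV^{-1},\qquad\Omega\ \text{positive diagonal}.$$

**3.3. Block steps and early termination.** With look-ahead, the subspaces can gain several dimensions in one step. An extension to this case is indicated in [BaMa94, Section 3.1]. It follows from the proof of Theorem 2.2 with blocks in place of vectors. Metrics are still defined by (2.4).

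THEOREM 3.1. *Let $\{\mathcal{V}_i\}_{i=0}^{\ell}$ and $\{\mathcal{Y}_i\}_{i=0}^{\ell}$ be nested sequences of subspaces of $\mathcal{C}^N$ that satisfy (2.3), with*

$$\dim\mathcal{V}_i=\dim\mathcal{Y}_i=d_i,\qquad 0=d_0<d_1<\cdots<d_\ell=N.$$

*Let the columns of $P_i$ be a basis of $\mathcal{V}_{i+1}\cap\mathcal{Y}_i^\perp$. Then $P=[P_0,\ldots,P_{\ell-1}]$ is square and nonsingular. The metrics are precisely the matrices $P^{-*}\Omega P^{-1}$, where $\Omega=\mathrm{diag}(\Omega_0,\ldots,\Omega_{\ell-1})$ and $\Omega_i$ is HPD of order $d_{i+1}-d_i$.*

*Proof:* The space $\mathcal{V}_{i+1}\cap\mathcal{Y}_i^\perp$ has dimension at least $d_{i+1}-d_i$, and by (2.3) it meets $\mathcal{V}_i$ only in $\underline{0}$. It is thus a complement of $\mathcal{V}_i$ in $\mathcal{V}_{i+1}$. So $P$ is square and nonsingular, and $\mathcal{V}_i=\mathrm{sp}\{P_j:j<i\}$. The remaining $N-d_i$ columns are orthogonal to $\mathcal{Y}_i$, so $\mathcal{Y}_i=\mathrm{sp}\{P_k:k\ge i\}^\perp$.

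An HPD matrix $B$ is therefore a metric if and only if $P_k^*BP_j=0$ for all $j<k$. This says that the HPD matrix $P^*BP$ is block diagonal. $\square$

If the two sequences stop at a dimension less than $N$, append $\mathcal{C}^N$ to both. This preserves (2.3) and imposes no new condition on an HPD matrix $B$, so Theorem 3.1 describes all metrics in this case too.

## 4. Conclusion.

For a projection method with nested subspaces of dimensions $1,\ldots,N$ and no breakdown, one basis describes both sequences of subspaces. Its leading vectors span the right subspaces, and its trailing vectors span the orthogonal complements of the left subspaces. The metrics are exactly the inner products that make this basis orthogonal, so the only freedom is the length assigned to each basis vector. This is the theorem of Barth and Manteuffel. When the subspaces grow in blocks, the freedom is an inner product on each block.

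The argument is purely algebraic. It does not address the question, raised in [BaMa94], of bounding the condition number of a metric uniformly in the initial guess.
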